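\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\te}{\widetilde{\eta}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\fedavg}{\texttt{FedAvg}}

\title{A Short Convergence Proof for Federated Average Beyond Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Average (\fedavg), each client takes several stochastic gradient steps before a server averages the updates. Li, Song, Tao and Zhang stated a linear convergence theorem for this algorithm under semi-smoothness, semi-Lipschitz and no-critical-point conditions. As printed, that theorem is false, already for a quadratic in one variable. We give a one-page proof of a corrected version with the same contraction rate, and show by examples that each of four corrections is needed. The proof measures a whole round by one scalar, which bounds both the local drift and the server step through the triangle inequality. It has no recursion over local steps and quotes no convergence result.
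\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data that stay with many clients. Its basic algorithm, \fedavg{} \cite{mmr17}, saves communication by letting every client take $K$ gradient steps per round. The price is \emph{local drift}: these gradients are evaluated away from the server's model.

Li, Song, Tao and Zhang \cite{lstz22} proposed to control the drift without assuming Lipschitz gradients. Their main result, Theorem 4.7, asserts linear convergence up to a noise floor. Their argument quotes a lemma separating mean and variance, unrolls a recursion for the squared drift, proves a one-round bound with a free parameter, and then estimates three compound coefficients. This leads to the question:
\begin{center}
\emph{How little is needed to prove that \fedavg{} converges in this setting?}
\end{center}

We cannot prove the theorem exactly as printed, because it is false. Two hypotheses used in its proof are absent from its statement, its local step size can be too large, and its noise floor is too small. We repair these four points and keep the algorithm, the global step size and the contraction rate.

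\paragraph{Our Contributions}
\begin{itemize}
\item We prove convergence from two short lemmas (Theorem~\ref{thm:main}). The tools are the triangle and Cauchy--Schwarz inequalities and the orthogonality of martingale increments.
\item We deduce the corrected theorem in the constants of \cite{lstz22} (Corollary~\ref{cor:source}). This covers both forms of the semi-Lipschitz condition given there, while the original argument uses only the stronger form. The printed error bound is recovered verbatim for exact gradients, and also when there are enough local steps.
\item We show that none of the four repairs can be omitted (Proposition~\ref{prop:false}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:framework} recalls the conditions of \cite{lstz22} and states the results. Section~\ref{sec:sketch} explains the idea, and Section~\ref{sec:proof} gives the proof. Section~\ref{sec:supp} contains the counterexamples, which the proof does not use. Section~\ref{sec:discussion} concludes.

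\section{Related Work}\label{sec:related}

\paragraph{Federated learning}
\fedavg{} is due to \cite{mmr17}. The framework studied here is that of \cite{lstz22}, which adapts properties of wide neural networks established in \cite{als19}. Its lower bound on the gradient is the Polyak--\L{}ojasiewicz inequality \cite{p63,kns16}. The theorem of \cite{lstz22} is restated and applied in \cite[Appendix D]{zdhl26}. We know of no other proof of it and no earlier correction.

\paragraph{Convergence of \fedavg}
The drift recursion in \cite{lstz22} follows \cite{kkm20}. For smooth losses it is known that the recursion can be avoided: one bounds the summed squared drift by a multiple of itself and rearranges. See \cite[Appendix C.5]{wll20} and \cite{hsx22}. We borrow this idea. We also use the standard descent argument for biased gradients, as in \cite{as20}. Our simplification is to work with unsquared norms and to express every error through one scalar, so that the first-order terms in the assumptions need no separate treatment.

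Three side arguments have known sources. The penalized minimization in Lemma~\ref{lem:max} is Ekeland's device \cite{e74}. The trade between a H\"older term and a quadratic term in Corollary~\ref{cor:eps} is in the spirit of \cite{dgn14}. The piecewise quadratic example in Section~\ref{sec:floor} comes from the lower bounds of \cite{wps20,gym22}.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations}
We write $[N]=\{1,\dots,N\}$. Parameters are vectors in $\R^d$ with the Euclidean norm $\|\cdot\|$; for a weight matrix this is the Frobenius norm.

\paragraph{Problem formulation}
Client $c\in[N]$ has a differentiable loss $L_c:\R^d\to[0,\infty)$. The total loss $L=\frac1N\sum_c L_c$ has a minimizer $U^*$. Conditionally on the past, a stochastic gradient $g_c(W)$ has mean $\nabla L_c(W)$ and satisfies $\E\|g_c(W)-\nabla L_c(W)\|^2\le\sigma^2$.

\paragraph{Algorithm}
Fix an initial point $U^0$ and local and global step sizes $\eta_l,\eta_g>0$. In round $r$, client $c$ computes
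\[
W_{c,0}=U^r,\qquad W_{c,k+1}=W_{c,k}-\eta_l\, g_c(W_{c,k})\qquad(0\le k<K).
\]
The server adds $\eta_g$ times the average of $W_{c,K}-U^r$ to its model. With $\te=K\eta_l\eta_g$, this reads
\begin{equation}\label{eq:update}
U^{r+1}=U^r-\te\,G,\qquad G=\frac1{KN}\sum_{c\in[N]}\sum_{k<K}g_c(W_{c,k}).
\end{equation}

Let $\mathcal U$ be a set containing $U^*$ and all server iterates, for example $\R^d$. We exclude the trivial case in which $L$ vanishes on $\mathcal U$.

\begin{assumption}\label{ass}
There are constants $a,\alpha,\beta\ge0$, $b>0$ and $0<\tau_1\le\tau_2$ such that, for all $U\in\mathcal U$, $W\in\R^d$ and $c\in[N]$,
\begin{gather}
L(W)\le L(U)+\langle\nabla L(U),W-U\rangle+b\|W-U\|^2+a\|W-U\|\,L(U)^{1/2},\tag{A1}\label{A1}\\
\tau_1^2L(U)\le\|\nabla L(U)\|^2,\qquad \|\nabla L_c(U)\|^2\le\tau_2^2L_c(U),\tag{A2}\label{A2}\\
\|\nabla L_c(W)-\nabla L_c(U)\|^2\le\beta^2\|W-U\|^2+\alpha^2\|W-U\|\,L_c(U)^{1/2}.\tag{A3}\label{A3}
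\end{gather}
\end{assumption}

Since $\nabla L(U^*)=0$, condition \eqref{A2} forces $L(U^*)=0$.

\section{Framework Beyond Smoothness}\label{sec:framework}

We recall the three definitions of \cite{lstz22} and relate them to Assumption~\ref{ass}.

\subsection{Smoothness property}

\begin{definition}\label{def:smooth}
A function $f\ge0$ is $(a,b)$-semi-smooth if \eqref{A1} holds for all $U,W$ with $f$ in place of $L$.
\end{definition}

If every $L_c$ is $(a,b)$-semi-smooth, then so is $L$, because $\frac1N\sum_cL_c^{1/2}\le L^{1/2}$.

\subsection{No critical point}

\begin{definition}\label{def:ncp}
Let $0<\tau_1<1$ and $\tau_2>0$. A function $f$ has the $(\tau_1,\tau_2)$-no-critical-point property if $\tau_1^2f\le\|\nabla f\|^2\le\tau_2^2f$ on $\mathcal U$.
\end{definition}

In \cite{lstz22}, $\mathcal U$ is a neighborhood of $U^*$, and the proof applies these bounds at every server iterate, as we do. The lower bound does not pass from the $L_c$ to $L$. It is listed for $L$ in Assumption 3.1 of that paper and used for $L$ in the proof, but the theorem states it only for the $L_c$.

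\subsection{Lipschitz property}

\begin{definition}\label{def:lip}
A function $f\ge0$ is $(\alpha,\beta)$-semi-Lipschitz if, for all $U,W$,
\[
\|\nabla f(W)-\nabla f(U)\|^2\le\beta^2\|W-U\|^2+\alpha^2\|W-U\|\max\{f(U),f(W)\}^{1/2}.
\]
\end{definition}

Assumption 3.1 and the proofs in \cite{lstz22} use the one-sided form \eqref{A3}. Lemma~\ref{lem:max} reduces Definition~\ref{def:lip} to that form.

\subsection{Our results}

Theorem 4.7 of \cite{lstz22} supposes that every $L_c$ satisfies Definitions~\ref{def:smooth}--\ref{def:lip} and that
\begin{equation}\label{eq:printedsteps}
\eta_l<\min\Big\{\frac1{\alpha^2K},\ \frac1{100K\tau_2(\alpha+\beta)},\ \frac1{100\sqrt K(\alpha+\beta)}\Big\},
\qquad \te\le\frac{\tau_1^2}{20b}.
\end{equation}
It asserts that
\begin{equation}\label{eq:printed}
\E[L(U^r)-L(U^*)]\le(1-\lambda_1)^r\big(L(U^0)-L(U^*)\big)+2\lambda_2,
\end{equation}
where
\[
\lambda_1=\frac{\te}{4}(1-4b\te-2a)\tau_1^2,\qquad \lambda_2=\frac{\te}{10}(1+a+b\te)\sigma^2 .
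\]
Its proof \cite[Section 6.4]{lstz22} additionally imposes $a,\alpha\le\tau_1^2/10$. The last line of that proof bounds $\lambda_2\sum_{j<r}(1-\lambda_1)^j$ by $2\lambda_2$, although the sum tends to $\lambda_2/\lambda_1$.

\begin{proposition}[The printed statement is false]\label{prop:false}
Under the printed hypotheses, with $\mathcal U=\R^d$ and $\alpha=0$, inequality \eqref{eq:printed} can fail in each of the following situations.
\begin{enumerate}
\item[(i)] Noise floor: $N=1$, $a=0$, and the step sizes are arbitrarily small. No other absolute constant can replace the $2$ in $2\lambda_2$.
\item[(ii)] No gradient lower bound for $L$: $N=2$, $a=\sigma=0$, and the step sizes are arbitrarily small.
\item[(iii)] Local step size: $N=1$, $a=\sigma=0$, and $\eta_l=5000\tau_1/(100K\tau_2\beta)$.
\item[(iv)] Size of $a$: $N=K=1$, $\sigma=0$, $\eta_l$ is arbitrarily small, and $a/\tau_1$ is an absolute constant.
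\end{enumerate}
\end{proposition}

To state what is true, we measure the local step size by $\delta\ge0$, where
\begin{equation}\label{eq:delta}
T=K\eta_l\,\frac{\tau_2}{\tau_1},\qquad \delta^2=\beta^2T^2+\frac{\alpha^2T}{\tau_1}.
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass} hold with $a\le\tau_1/10$, and choose step sizes with $\delta\le1/20$ and $b\te\le1/20$. Put
\[
\lambda=\te\tau_1^2/4,\qquad \rho=16b\te+8(\delta+a/\tau_1)^2 .
\]
Then $\lambda<1$, $\rho<1$, and for every $r\ge0$,
\[
\E[L(U^r)]\le(1-\lambda)^rL(U^0)+\frac{2\rho\,\sigma^2}{5K\tau_1^2}.
\]
\end{theorem}

\begin{corollary}[Theorem 4.7 of \cite{lstz22}, corrected]\label{cor:source}
Let every $L_c$ satisfy Definitions~\ref{def:smooth}--\ref{def:lip}. As in the proof in \cite{lstz22}, suppose that $\|\nabla L\|^2\ge\tau_1^2L$ on $\mathcal U$ and that $a,\alpha\le\tau_1^2/10$. If
\[
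\eta_l\le\frac{\min\{1,3\tau_1\}}{100K\tau_2(\alpha+\beta)},\qquad \eta_g\le\frac{\tau_1^2}{20Kb\eta_l},
\]
then
\[
\E[L(U^r)-L(U^*)]\le(1-\lambda_1)^r\big(L(U^0)-L(U^*)\big)+\frac{\lambda_2}{K\lambda_1}.
\]
In particular, \eqref{eq:printed} holds verbatim if $\sigma=0$ or $K\lambda_1\ge1/2$.
\end{corollary}

The first and third restrictions on $\eta_l$ in \eqref{eq:printedsteps} are not needed, and for $\tau_1\ge1/3$ all printed step sizes are covered. For small $\tau_1$, Proposition~\ref{prop:false}(iii) shows that the factor $3\tau_1$ has the right order. The floor is $K$ times smaller than the value $\lambda_2/\lambda_1$ obtained by summing the one-round bound claimed in \cite{lstz22}. If $K\eta_l$ and $\eta_g$ are held fixed, then $K\lambda_1\ge1/2$ for all large $K$.

Reducing both step sizes gives any accuracy, with no restriction on $a$ or $\alpha$. This replaces Corollary 4.8 of \cite{lstz22}.

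\begin{corollary}\label{cor:eps}
Assume only \eqref{A2} and \eqref{A3}. Given $\epsilon>0$, let $\omega=\min\{1,\tau_1\sqrt{K\epsilon}/\sigma\}$, with $\omega=1$ if $\sigma=0$. Fix a positive $b\ge\beta/2+5\alpha^2/(4\omega\tau_1)$, and choose step sizes with $\delta\le\omega/20$ and $b\te\le\omega^2/20$. Then $\E[L(U^r)]\le\epsilon$ whenever $r\ge\lambda^{-1}\log(2L(U^0)/\epsilon)$.
\end{corollary}

\section{Proof Sketch}\label{sec:sketch}

\subsection{Non-federated case}

Let $U\in\mathcal U$ and $\gamma=\|\nabla L(U)\|$, so that $L(U)^{1/2}\le\gamma/\tau_1$. Under the hypotheses of Theorem~\ref{thm:main}, \eqref{A1} gives for one exact gradient step
\begin{equation}\label{eq:gd}
0\le L\big(U-\te\nabla L(U)\big)\le L(U)-\te\,(1-b\te-a/\tau_1)\,\gamma^2\le(1-2\lambda)L(U).
\end{equation}
The calculation is short because every error is a small multiple of $\gamma^2$.

\subsection{Federated case}

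A local stochastic gradient is a gradient at $U$, plus a drift error, plus noise. We therefore replace $\gamma$ by $M=\gamma+e+s$, where $e$ is the largest root mean square drift error in the round and $s=\sigma/\sqrt K$. In root mean square, the clients move by at most $TM$, which gives $e\le\delta M$, and the server moves by at most $\te M$. Every error is now a small multiple of $\gamma M$ or $M^2$, and the same calculation goes through.

\section{Proof of the Convergence Bound}\label{sec:proof}

\subsection{Bounded drift}

Fix a round, condition on all earlier rounds, and write $U=U^r$. In the next two lemmas, $\E$ is this conditional expectation. For random vectors or scalars $X_c$ indexed by the clients, let
\[
\|X_c\|_{\rms}=\Big(\frac1N\sum_{c\in[N]}\E\|X_c\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm. It does not increase when every $X_c$ is replaced by the average over the clients. Write
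\begin{equation}\label{eq:split}
g_c(W_{c,k})=\nabla L_c(U)+D_{c,k}+Z_{c,k},\qquad D_{c,k}=\nabla L_c(W_{c,k})-\nabla L_c(U),
\end{equation}
so that $Z_{c,k}$ is the noise, and set
\[
\gamma=\|\nabla L(U)\|,\qquad e=\max_{0\le k<K}\|D_{c,k}\|_{\rms},\qquad s=\sigma/\sqrt K,\qquad M=\gamma+e+s.
\]
By \eqref{A3} the gradients grow at most linearly, so the local iterates have finite second moments and $e<\infty$.

\begin{lemma}[Bounded drift]\label{lem:drift}
Under \eqref{A2} and \eqref{A3}, we have $e\le\delta M$.
\end{lemma}

\begin{proof}
By \eqref{A2}, $\|\nabla L_c(U)\|_{\rms}\le\tau_2L(U)^{1/2}\le\tau_2\gamma/\tau_1$. For each client the noises are martingale increments, hence orthogonal, so
\begin{equation}\label{eq:noise}
\Big\|\sum_{j<k}Z_{c,j}\Big\|_{\rms}\le\sqrt k\,\sigma\le Ks\qquad(k\le K).
\end{equation}
Sum \eqref{eq:split} over the first $k$ steps. The triangle inequality and $\tau_1\le\tau_2$ give
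\[
\|W_{c,k}-U\|_{\rms}\le K\eta_l\Big(\frac{\tau_2}{\tau_1}\gamma+e+s\Big)\le TM.
\]
Now average \eqref{A3} over the clients and the noise. By Cauchy--Schwarz and $L(U)^{1/2}\le M/\tau_1$,
\[
\|D_{c,k}\|_{\rms}^2\le\beta^2(TM)^2+\alpha^2\,TM\,L(U)^{1/2}\le\delta^2M^2.\qedhere
\]
\end{proof}

\subsection{One round progress}

\begin{lemma}[One round progress]\label{lem:round}
Under the hypotheses of Theorem~\ref{thm:main}, $\rho<1$ and
\[
\E[L(U^{r+1})]\le(1-\lambda)L(U)+\frac{\rho\,\te\,\sigma^2}{10K}.
\]
\end{lemma}

\begin{proof}
First, $\rho\le16/20+8(3/20)^2=0.98$. Average \eqref{eq:split} over $c$ and $k$. This writes $G$ as $\nabla L(U)$, plus a term of rms norm at most $e$, plus a term of mean zero whose rms norm is at most $s$ by \eqref{eq:noise}. Hence
\[
\|G\|_{\rms}\le M,\qquad \langle\nabla L(U),\E G\rangle\ge\gamma^2-\gamma e\ge\gamma^2-\delta\gamma M,
\]
where the last step is Lemma~\ref{lem:drift}. Apply \eqref{A1} to the update \eqref{eq:update}, and use $L(U)^{1/2}\le\gamma/\tau_1$:
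\begin{equation}\label{eq:descent}
\frac{\E[L(U^{r+1})]-L(U)}{\te}\le-\gamma^2+\Big(\delta+\frac a{\tau_1}\Big)\gamma M+b\te M^2\le-\frac{\gamma^2}2+\frac{\rho}{16}M^2,
\end{equation}
where the second step is $xy\le(x^2+y^2)/2$. Lemma~\ref{lem:drift} also gives $M\le\frac{20}{19}(\gamma+s)$. By Cauchy--Schwarz,
\[
M^2\le\Big(\frac{20}{19}\Big)^2\Big(\frac14+\frac58\Big)\Big(4\gamma^2+\frac85s^2\Big)\le4\gamma^2+\frac85s^2 .
\]
Since $\rho<1$, the right side of \eqref{eq:descent} is at most $-\gamma^2/4+\rho s^2/10$. Finally, $\gamma^2\ge\tau_1^2L(U)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Inequality \eqref{eq:gd}, at a point of $\mathcal U$ where $L>0$, shows that $\lambda\le1/2$. Take total expectations in Lemma~\ref{lem:round} and iterate. The noise terms sum to at most $\rho\te\sigma^2/(10K\lambda)=2\rho\sigma^2/(5K\tau_1^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}

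The following lemma serves only to remove the maximum in Definition~\ref{def:lip}.

\begin{lemma}\label{lem:max}
If $L_c$ is $(\alpha,\beta)$-semi-Lipschitz and $\alpha\le1$, then it satisfies \eqref{A3} with $\alpha+\beta$ in place of $\beta$.
\end{lemma}

\begin{proof}
Write $f=L_c$, fix any $U\in\R^d$, and let $\ell=f(U)^{1/2}$. We claim that $\|\nabla f(U)\|\le(1+\alpha+\beta)\ell$. If $\ell=0$, then $U$ minimizes $f$ and the claim holds. Otherwise let $V$ minimize the coercive function $f(V)+\ell\|V-U\|$. Comparison with $U$ gives $f(V)\le\ell^2$ and $\|V-U\|\le\ell$. Since the penalty is $\ell$-Lipschitz, $\|\nabla f(V)\|\le\ell$. Definition~\ref{def:lip} gives $\|\nabla f(U)-\nabla f(V)\|\le(\alpha+\beta)\ell$, which proves the claim.

Differentiating $(f+\varepsilon)^{1/2}$ and letting $\varepsilon\to0$ now yields
\[
f(W)^{1/2}\le f(U)^{1/2}+\tfrac12(1+\alpha+\beta)\|W-U\|.
\]
Insert this in Definition~\ref{def:lip}, and use $\beta^2+\frac12\alpha^2(1+\alpha+\beta)\le(\alpha+\beta)^2$.
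\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
By Lemma~\ref{lem:max}, Assumption~\ref{ass} holds with $\alpha+\beta$ in place of $\beta$. We have $a\le\tau_1/10$, $b\te\le1/20$ and $(\alpha+\beta)T\le\min\{1/\tau_1,3\}/100$. Therefore
\[
\delta^2=(\alpha+\beta)^2T^2+\frac{\alpha}{\tau_1}\cdot\alpha T\le\frac9{10^4}+\frac{\tau_1}{10}\cdot\frac1{100\tau_1}<\frac1{400},
\]
and Theorem~\ref{thm:main} applies. Since $0<\lambda_1\le\lambda<1$ and $\rho\te\sigma^2/10\le\lambda_2$, its bound implies the stated one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:eps}}

\begin{proof}
Put $a=\omega\tau_1/10$, so that $2b\ge\beta+\alpha^2/(4a)$. With $t=\|W-U\|$, condition \eqref{A3} and the AM--GM inequality give
\[
\|\nabla L_c(W)-\nabla L_c(U)\|\le\beta t+\alpha\,t^{1/2}L_c(U)^{1/4}\le2bt+aL_c(U)^{1/2}.
\]
Integrating along segments from $U$ and averaging over $c$ proves \eqref{A1}. Theorem~\ref{thm:main} then applies with $\rho\le\omega^2$. Its two terms are at most $\epsilon/2$ and $2\epsilon/5$.
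\end{proof}

\section{Supplementary Proofs for Section~\ref{sec:framework}}\label{sec:supp}

All examples below have $\beta$-Lipschitz gradients. They therefore satisfy Definition~\ref{def:lip} with $\alpha=0$. Except in the last example, we use Definition~\ref{def:smooth} with $a=0$ and $b=\beta/2$.

\subsection{Proof of Proposition~\ref{prop:false}(i)}\label{sec:floor}

\begin{proof}
Take $N=K=1$, $L(x)=x^2/2$, $\beta=1$, $\tau_1=1/2$ and $\tau_2=2$. Let the noise be $\pm\sigma$, with $\sigma>0$ and independent fair signs. Then $\E[(U^{r+1})^2]=(1-\te)^2\,\E[(U^r)^2]+\te^2\sigma^2$. The printed step sizes have $\te\le1/40$, and for all of them
\[
\lim_{r\to\infty}\E[L(U^r)]=\frac{\te\sigma^2}{4-2\te}>\frac{\te\sigma^2}4>\Big(1+\frac{\te}2\Big)\frac{\te\sigma^2}5=2\lambda_2 .
\]
So \eqref{eq:printed} fails for large $r$.

To exclude other constants, keep this noise and take $K=2$. Let $L(x)=x^2$ for $x\le0$ and $L(x)=2x^2$ for $x\ge0$, with $\beta=4$, $\tau_1=1/2$ and $\tau_2=3$. Fix $\eta_l$ satisfying \eqref{eq:printedsteps}. The map $x\mapsto x-\eta_lL'(x)$ is $1$-Lipschitz, so $m(u)=\E[G\mid U^r=u]$ is $4$-Lipschitz. Also $m(0)=\eta_l\sigma/2$. Hence
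\[
\E U^{r+1}-\E U^r\le-\te\,\big(\eta_l\sigma/2-4\,\E|U^r|\big).
\]
If $\limsup_r\E|U^r|<\eta_l\sigma/8$, this forces $\E U^r\to-\infty$, a contradiction. Thus $\limsup_r\E[L(U^r)]\ge\eta_l^2\sigma^2/64$ for every $\eta_g$, whereas $\lambda_2\to0$ as $\eta_g\to0$.
\end{proof}

\begin{remark}
The first example can also be realized by sampling nonnegative losses. Choose $U^0$ outside a countable set so that no iterate can equal $0$, and fix an $r$ at which \eqref{eq:printed} fails. Only finitely many points are reachable by round $r$. A sum $\psi$ of narrow smooth bumps can have $\psi'=\sigma$ at these points, with $|\psi|\le L$ and $|\psi'|\le\sigma$ everywhere. Sampling uniformly from the two losses $L\pm\psi$ gives the same first $r$ rounds.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:false}(ii)}

\begin{proof}
Let $f(x)=x^2+4(1-\cos x)$. Then $x^2\le f(x)\le3x^2$ and $|f''|\le6$. For $x\ne0$ we have $-1/\pi\le(\sin x)/x\le1$, so $2/3\le f'(x)/x\le6$. Thus $L_1(x)=f(x-\pi)$ and $L_2(x)=f(x+\pi)$ satisfy the three definitions with $\beta=6$, $\tau_1=1/3$ and $\tau_2=6$.

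Start at $U^0=0$ with exact gradients. The two local trajectories are mirror images, so $U^r=0$ for all $r$. But $L(x)=x^2+\pi^2+4+4\cos x$ satisfies $L(0)>L(\pi/2)$. The left side of \eqref{eq:printed} is therefore a positive constant, while the right side tends to $0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}(iii)}

\begin{proof}
Let $0<\tau<1/5000$ and $L(x)=\tau^2x^2/4$, so that $\tau_1=\tau_2=\tau$ and $\beta=\tau^2/2$. Take
\[
K=10^8,\qquad \eta_l=\frac{50}{K\beta},\qquad \eta_g=\frac{\tau^2}{500},\qquad U^0=1.
\]
Then $\te=1/5$, the conditions \eqref{eq:printedsteps} hold, and $\lambda_1=\frac{\tau^2}{20}(1-\frac{\tau^2}5)\ge\tau^2/25$. With exact gradients the local iterates stay in $[0,1]$, so $U^1\ge1-\eta_g$. Hence
\[
L(U^1)\ge(1-\tau^2/250)\,L(U^0)>(1-\lambda_1)L(U^0).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}(iv)}

\begin{proof}
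Fix a unit vector $p\in\R^2$ and a smooth function $\chi$ equal to $\pi$ near $0$ and to $0$ on $[1,\infty)$. For $t>0$, let $\Phi$ rotate each point $x$ about $p$ through the angle $\chi(\|x-p\|/t)$. This is a diffeomorphism. It fixes $p$, has derivative $-I$ there, and is the identity outside the disc of radius $t$ about $p$. Changing $t$ conjugates $\Phi$ by a dilation, so $\Phi$ and $\Phi^{-1}$ are $C$-Lipschitz for some $C\ge1$ independent of $t$.

Let $L=\varepsilon^2\|\Phi\|^2$ with $0<\varepsilon\le1/(16C)$. This function is smooth and is quadratic outside a disc, so its gradient is Lipschitz. It satisfies Definition~\ref{def:ncp} with $\tau_1=2\varepsilon/C$ and $\tau_2=2C\varepsilon$. Squaring $L(W)^{1/2}\le L(U)^{1/2}+C\varepsilon\|W-U\|$ and using the gradient upper bound shows that $L$ is semi-smooth with $b=C^2\varepsilon^2$ and $a=4C\varepsilon=2C^2\tau_1\le1/4$.

Set $\te=\tau_1^2/(20b)$, so that $\lambda_1>0$, and fix $t<2\te\varepsilon^2$. Take $K=1$, any sufficiently small $\eta_l$, and $\eta_g=\te/\eta_l$. Since $\nabla L(p)=-2\varepsilon^2p$, an exact step from $U^0=p$ leads to $U^1=(1+2\te\varepsilon^2)p$. This point lies outside the disc, so $L(U^1)>L(U^0)$, contrary to \eqref{eq:printed}.
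\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

In the framework of \cite{lstz22}, the effect of the local steps is captured by the single inequality $e\le\delta M$. Given this inequality, a round of \fedavg{} is analyzed like one gradient step. The result is the rate claimed in \cite{lstz22}, with four corrections that the examples show cannot be omitted.

We have not optimized the constants. In particular, we do not determine the least $\tau_1$ for which the whole printed range of $\eta_l$ is admissible. As in \cite{lstz22}, the gradient bounds are assumed at the server iterates. For a specific model, one must still show that the iterates stay where these bounds hold.

\end{document}
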